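# Average Case Complexity of Zero Finding for Gaussian Systems of Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the average number of evaluations needed to solve $d$ nonlinear equations in $d$ unknowns on the unit cube when no initial approximation is given. The equations are independent Gaussian fields with a common covariance of Sobolev type, non-integer smoothness $s>1$, and fixed boundary values which force a zero. The conditional $r$-folded Wiener measure is the case $d=1$, $s=r+1/2$.

For methods that use values of the system, we prove that the minimal average number of evaluations for average error $\varepsilon$ is $\log\log(1/\varepsilon)/\log\rho+O(1)$, with an explicit number $\rho$ determined by $d$ and $s$. A hybrid interpolation-subdivision method attains this bound. The $O(1)$ term depends on $d$ and on the measure.

If an evaluation also returns the derivatives up to order $k$, where $1\le k<s$, we prove a lower bound of the same form. We match it up to $O(1)$ if $d=1$ or $s<2(k+1)$. These results extend the theorems of Novak, Ritter, and Woźniakowski (1995) from one equation to systems and remove the gap between their constants.

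*Math. Subject Classification:* 65H10, 65Y20

*Key words:* nonlinear systems, zero finding, hybrid methods, Gaussian fields, average case complexity

## 1. Introduction

The speed of a zero finding method is usually described by its order of convergence near a simple root. This ignores the work spent on getting near the root. The average case setting accounts for this work too: the function is drawn from a probability measure, and all evaluations are counted.

Novak, Ritter, and Woźniakowski (1995) analyzed one equation under the conditional $r$-folded Wiener measure with $r\ge2$. They showed that a hybrid secant-bisection method reaches error $\varepsilon$ with an average of at most
$$\log\log(1/\varepsilon)/\log((1+\sqrt5)/2)+O(1)$$
function values. They also proved the lower bound $\log\log(1/\varepsilon)/\log\beta-O(1)$ for every $\beta>r+1/2$, even when $r$ derivatives are available at each knot. For $r=2$ the two leading constants are about $2.08$ and $1.09$, and their ratio is unbounded in $r$.

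Their method relies on bisection, as does the later hybrid of Oliveira and Takahashi (2020). Systems have no equally cheap safeguard. For Lipschitz maps in several variables, the worst case cost is at least a power of $1/\varepsilon$, see Hirsch, Papadimitriou, and Vavasis (1989).

In this paper we treat systems of any fixed size $d$, under the Gaussian measures of non-integer smoothness $s>1$ described in Section 2. For function values, we prove that the minimal average number of knots is
$$\frac{\log\log(1/\varepsilon)}{\log\rho}+O(1),\qquad\text{where}\quad\sum_{j=0}^{\lfloor s\rfloor}\min\{1,s-j\}\,\rho^{-\binom{d+j}{d}}=1 .$$
For Hermite information of order $k\ge1$ we obtain an equally sharp result, with a different $\rho$, if $d=1$ or $s<2(k+1)$.

A local order of convergence yields neither half of this statement. For the upper bound, the search for a starting point and all failed attempts must have finite expected cost. For the lower bound, it is not enough to construct one hard function. Almost every function must be hard, with a quantitative estimate, even for methods that place their knots in special position.

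Several ingredients have predecessors.

- Interpolation at earlier iterates is classical for one equation, see Traub (1964) and Sidi (2020). Brent, Winograd, and Wolfe (1973) bounded the order of scalar iterations with memory.
- For systems, the secant method of Wolfe (1959) has the order given by $t^{d+1}=t^d+1$ as long as its iterates stay in general position, see Jankowska (1979). Gragg and Stewart (1976) enforce general position by auxiliary points. Brent (1973) compares the efficiency of related local methods.
- Wang, Chen, and Xia (2026) determine worst case rates for one concave equation with first derivatives. Their exponent $1+\sqrt{s-1}$, for $2<s<4$, is our $\rho$ for $d=k=1$. Their lower bound works in the range of the function and uses polynomials multiplied by cutoffs. We use both devices in Section 4.
- Colbrook (2026) uses Wronskians of the functions annihilated by the data to prove the Kung–Traub conjecture. The determinants in Section 4 play a similar role.
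- From Novak, Ritter, and Woźniakowski (1995) we take the idea of iterating a Gaussian small value estimate for the next function value, and the grid argument for the probability of ill-conditioned zeros.

We count knots only, and we do not study how the $O(1)$ terms depend on $d$. For $d\ge2$ our method guarantees a small residual for every function, but a small distance to a zero only on the average. We do not determine the sharp constant when $d\ge2$, $k\ge1$, and $s>2(k+1)$.

## 2. Problem formulation and main results

Let $Q=[0,1]^d$, let $s>1$ be a non-integer, and let $r=\lfloor s\rfloor$. We write $|\cdot|$ for the Euclidean norm and $B(x,\delta)$ for a closed ball. The *$k$-jet* of a function at a point is the list of its partial derivatives of order at most $k$ there.

The norm $\|g\|_s$ of the space $C^s$ is the maximum of the supremum norms of the derivatives of order at most $r$ and of the $(s-r)$-Hölder constants of those of order $r$. Fix a smooth function $\psi$ on $\mathbb R^d$ which equals $1$ on $B(0,1/2)$ and has its support in the open unit ball. Put $\psi_\alpha(w)=w^\alpha\psi(w)$.

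Let $p\in C^s(Q,\mathbb R^d)$. Assume that its $i$th component is negative on the face where the $i$th coordinate is $0$ and positive on the opposite face. Put $b_0=\min_{\partial Q}|p|>0$ and
$$F=\{f\in C^r(Q,\mathbb R^d):\ f=p\text{ on }\partial Q\}.$$
Every $f\in F$ has a zero by the Poincaré–Miranda theorem.

Let $P$ be the distribution of $f=p+(Z_1,\dots,Z_d)$, where the $Z_i$ are independent copies of a centered Gaussian element of $C^r(Q)$. We write $E$ for the expectation. We make two assumptions on the Cameron–Martin space $\mathcal H$ of $Z_1$.

**(H1)** Every $g\in\mathcal H$ vanishes on $\partial Q$ and satisfies $\|g\|_s\le C\|g\|_{\mathcal H}$.

**(H2)** If $B(x,\delta)\subset Q$ and $|\alpha|\le r$, then $\psi_\alpha((\cdot-x)/\delta)$ belongs to $\mathcal H$ and has norm at most $C\delta^{-s}$.

For example, let $\mathcal H$ be the closure of $C_c^\infty(]0,1[^d)$ in the Sobolev space $W_2^{s+d/2}(\mathbb R^d)$, with any equivalent Hilbert norm. Then (H1) follows from Sobolev's embedding theorem and (H2) from scaling. For $d=1$, $s=r+1/2$, the norm $\|g^{(r+1)}\|_2$, and the Hermite polynomial $p$ of the boundary data, $P$ is the conditional $r$-folded Wiener measure.

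Fix $k\in\{0,\dots,r\}$. A *method of type $k$* evaluates the $k$-jet of all components of $f$ at knots $x_1,x_2,\ldots\in Q$. The next knot, the decision to stop, and the output $x\in Q$ are Borel functions of the data already obtained. The number of knots is denoted by $\nu(f)$. The errors in the residual and in the root sense are
$$\Delta^{\rm re}(f)=|f(x)|,\qquad\Delta^{\rm ro}(f)=\operatorname{dist}(x,f^{-1}(0)).$$
Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $d,s,k$, and $P$.

Put $K=k+1$ and $q=\lfloor s/K\rfloor$. For $0\le j\le q$ let
$$\theta_j=\min\{K,\,s-jK\},\qquad N_j=\begin{cases}\binom{d+j}{d}&\text{if }k=0,\\ 1+jd&\text{if }k\ge1,\end{cases}$$
and let $N=N_q$. Since $\sum_j\theta_j=s>1$, there is a unique $\rho>1$ with
$$\sum_{j=0}^q\theta_j\,\rho^{-N_j}=1.\tag{2.1}$$
The sum is at most $s/\rho$ and at most $K/(\rho-1)$, and it exceeds $K/\rho$ if $q\ge1$. Hence
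$$\rho\le\min\{s,K+1\},\qquad\text{and}\qquad\rho>K\ \text{ if }q\ge1.\tag{2.2}$$
We abbreviate $n_\varepsilon=\log\log(1/\varepsilon)/\log\rho$. Section 3 gives the upper bound.

**Theorem A** *Assume (H1), (H2), and*
$$k=0\quad\text{or}\quad d=1\quad\text{or}\quad s<2(k+1).\tag{2.3}$$
*There is a constant $C_A$ such that for every $\varepsilon\in\,]0,1/2[$ some method of type $k$ terminates for all $f\in F$ and satisfies*
$$\sup_{f\in F}\Delta^{\rm re}(f)\le\varepsilon,\qquad E\,\Delta^{\rm ro}\le\varepsilon,\qquad E\,\nu\le n_\varepsilon+C_A.$$
*For $d=1$ the same bound on $E\,\nu$ is attained by a method with $\sup_{f\in F}\Delta^{\rm ro}(f)\le\varepsilon$.*

Section 4 gives the lower bound, which does not need (2.3).

**Theorem B** *Assume (H1) and (H2). There is a constant $C_B$ such that for every $\varepsilon\in\,]0,1/2[$, every method of type $k$ with $E\,\Delta^{\rm re}\le\varepsilon$ or $E\,\Delta^{\rm ro}\le\varepsilon$ satisfies*
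$$E\,\nu\ge n_\varepsilon-C_B.$$

For $s=r+1/2$ with $r\le3$, condition (2.3) covers every $k$ and every $d$. Some values of $\rho$ for $s=r+1/2$ are as follows.

| $(r,k)$ | $(1,0)$ | $(2,0)$ | $(3,0)$ | $(2,1)$ | $(3,1)$ |
|---|---|---|---|---|---|
| $d=1$ | 1.366 | 1.740 | 1.886 | 2.225 | 2.581 |
| $d=2$ | 1.297 | 1.506 | 1.544 | 2.112 | 2.287 |
| $d=3$ | 1.254 | 1.394 | 1.407 | 2.057 | 2.151 |

For $d=1$, $k=0$, and $r\ge2$ we have $\rho>(1+\sqrt5)/2$, and for $k=r$ we have $\rho=s$. Thus the bounds on the number of knots in both theorems of Novak, Ritter, and Woźniakowski follow with better constants.

For $k=0$, (2.1) gives $\theta_1\le\rho^d(\rho-1)\le s-1$. For fixed $s$, the sharp constant $1/\log\rho$ is therefore asymptotic to $d/\log d$ as $d\to\infty$.

## 3. A hybrid method and proof of the upper bounds

We assume (2.3) in this section, and first explain the idea for $k=0$.

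Suppose that the knots approach a zero at rapidly decreasing distances $h_1,h_2,\dots$. The newest knot determines the constant term of the Taylor polynomial. The $d$ knots before it determine the linear term, the next $\binom{d+1}2$ determine the quadratic term, and so on. Each group contributes its largest distance as a factor to the error, which is therefore about $\prod_jh_{n+1-N_j}^{\theta_j}$. This leads to (2.1).

To keep the knots in general position, we displace them from the current approximation in prescribed directions. Bisection is replaced by a subdivision of $Q$ in which the most promising cube is refined first.

We now define the method. Under (2.3), $N_j-N_{j-1}$ is the dimension of the space of homogeneous polynomials of degree $j$, for $1\le j\le q$. Choose unit vectors $\omega_1,\dots,\omega_N$ such that, for each such $j$, no nonzero homogeneous polynomial of degree $j$ vanishes at $N_j-N_{j-1}$ of them. A generic choice has this property. Fix $\gamma\in\,]0,1/4]$ such that the property persists when each vector is moved by at most $3\gamma$. Extend the sequence with period $N$.

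Let
$$\lambda=\sqrt\rho,\qquad\vartheta=\tfrac12\min\{1,s-1\},\qquad c_1=\tfrac12\min\{\lambda-1,\vartheta\}.$$
For a parameter $a\ge1$ put
$$h_n=\exp(-a(\rho^n+\lambda^n)),\qquad\zeta_n=\exp(-c_1a\lambda^n).$$

A *run* computes knots $x_n$ and approximations $z_n$, numbered from the start of the run. For $n\ge N$, consider the polynomial maps $\pi$ of degree at most $r$ which have the same $k$-jet as $f$ at $x_n$. Let $\pi_n$ be the one that minimizes
$$\Phi_n(\pi)=\sum_{|\alpha|\le r}|\partial^\alpha\pi(x_n)|^2+\sum_{i=1}^{N-1}\sum_{|\alpha|\le k}h_{n-i}^{2(|\alpha|-s)}\,|\partial^\alpha(\pi-f)(x_{n-i})|^2 .$$
Put $B_n=B(z_{n-1},\gamma h_n)$. The run from a point $z$ is defined as follows.

```
RUN(z, a):
  z_0 := z;
  for n := 1, 2, ... do
    x_n := z_{n−1} + h_n ω_n;  evaluate at x_n;
    if n < N then z_n := z
    elif π_n has a zero in B_n
      then z_n := the lexicographically first such zero
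    else abandon the run fi
  od
```

A dyadic cube of level $\ell$ has side $2^{-\ell}$. Define $a(\ell)$ as the value of $a$ for which $\zeta_Nh_N=2^{-\ell/2}$; it is proportional to $\ell$. With a constant $\ell_0$ to be fixed below, the hybrid method is the following.

```
L := {Q};  evaluate at the center of Q;
loop
  remove from L the first cube that minimizes 2^ℓ |f(z)|,
    where ℓ is its level and z its center;
  a := a(ℓ);
  if ℓ ≥ ℓ_0 and B(z, 2h_1) ⊂ Q then RUN(z, a) fi;
  add its 2^d subcubes to L and evaluate at their centers
end
```

The method stops at the first knot $x$ with $|f(x)|\le\varepsilon$ and returns this knot.

For the analysis, define $\|f\|_*$ like $\|f\|_s$, with the modulus $t^{s-r}\log(e+1/t)$ in place of $t^{s-r}$. Then $\|f\|_*\ge b_0$, and $Df$ is $\vartheta$-Hölder with constant $C\|f\|_*$. Let $\mu(x)$ be the smallest singular value of $Df(x)$.

We use one consequence of Brouwer's theorem. If $g$ is continuous and $\mu(z)>0$, then
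$$\sup_{x\in B(z,\delta)}|g(x)-Df(z)(x-z)|\le\mu(z)\,\delta\quad\Longrightarrow\quad g\text{ has a zero in }B(z,\delta).\tag{3.1}$$
Indeed, $x\mapsto x-Df(z)^{-1}g(x)$ maps the ball into itself.

**Lemma 3.1** *We have $P(\|f\|_*>M)\le C\exp(-cM^2)$ for $M>0$. Let $C_0\ge1$ and $0<\beta\le1$. For $x\in Q$ and $0<t\le1$,*
$$P\big(|f(x)|\le C_0\|f\|_*t,\ \ \mu(x)\le C_0\|f\|_*t^\beta\big)\le C\,t^{d+\beta/2},\tag{3.2}$$
$$P\big(\min_Q(|f|+\mu)\le C_0\|f\|_*t\big)\le C\,t^{\vartheta/2},\tag{3.3}$$
*where $C$ may also depend on $C_0$ and $\beta$.*

*Proof:* The standard deviation of a continuous linear functional of $Z_1$ equals its norm on $\mathcal H$. By (H1), the increments of the $r$th derivatives over a distance $h$ have standard deviation at most $Ch^{s-r}$. Dudley's entropy bound gives the almost sure modulus $O(h^{s-r}\sqrt{\log(1/h)})$, so $\|f\|_*<\infty$ almost surely. An almost surely finite supremum of countably many Gaussian variables has Gaussian tails. For both facts see Ledoux and Talagrand (1991, Chapters 3 and 11).

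For (3.2) we may assume that $t$ is small. Put $M=\log(1/t)$. The event $\|f\|_*>M$ has probability at most $Ct^{d+1}$. Outside it, the bound on $|f(x)|$ forces $\operatorname{dist}(x,\partial Q)\ge c/M$. For such $x$, (H2) with $|\alpha|\le1$ shows that the covariance matrix of $(f(x),Df(x))$ is at least $cM^{-2s}$ times the identity. Its density is thus at most $CM^C$.

If $\mu(x)\le u$, then some column of $Df(x)$ lies within $\sqrt d\,u$ of the span of the others. The relevant values of $(f(x),Df(x))$ therefore form a set of volume at most $CM^Ct^{d+\beta}$. This proves (3.2).

For (3.3), pass to the nearest point of a grid of mesh at most $t$ with $O(t^{-d})$ points, and apply (3.2) with $\beta=\vartheta$. $\square$

The next lemma concerns interpolation on widely separated scales. We write $\pi^{[m]}$ for the homogeneous part of degree $m$ of a polynomial $\pi$, and $|\pi^{[m]}|$ for the largest modulus of its coefficients.

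**Lemma 3.2** *Let $q\ge1$. There is a constant $\kappa\in\,]0,1[$ with the following property. Let $0<\delta_1<\dots<\delta_{N-1}\le1$ with $\delta_i\le\kappa\delta_{i+1}$, and let $|w_i-\omega_{n-i}|\le3\gamma$ for some $n\ge N$. Let $\pi$ be a real polynomial of degree at most $r$ whose coefficients are bounded by $1$ and whose $k$-jet at $0$ vanishes. Assume that*
$$|\partial^\alpha\pi(\delta_iw_i)|\le\delta_i^{s-|\alpha|},\qquad|\alpha|\le k,\quad1\le i<N.$$
*Then, with $H_j=\delta_{N_j-1}$,*
$$|\pi^{[K]}|\le\begin{cases}C\prod_{j=1}^qH_j^{\theta_j}&\text{if }k=0\text{ or }d=1,\\ C\,(H_1^{\theta_1}+\delta_{d-1})&\text{if }q=1\text{ and }d\ge2.\end{cases}$$

*Proof:* Let first $k=0$ or $d=1$. For $1\le j\le q$, let block $j$ consist of the degrees $m\le r$ with $jK\le m<(j+1)K$. Let $A_j$ be the maximum of $|\pi^{[m]}|H_j^{m-jK}$ over this block.

Consider the indices $N_{j-1}\le i<N_j$. The polynomial $\delta_i^{-jK}\pi(\delta_i\,\cdot)$ has a $k$-jet at $w_i$ which is bounded by $\delta_i^{s-jK}$. Its part in block $j$ does not depend on $i$ and has largest coefficient $A_j$, since there is either only one degree or only one index.

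This part is determined by its $k$-jets at the points $w_i$. For $k=0$ this follows from the choice of the directions. For $d=1$ the part is $w^{jK}$ times a polynomial of degree at most $k$. By compactness in the $w_i$,
$$A_j\le C\max_{N_{j-1}\le i<N_j}\Big(\delta_i^{s-jK}+\sum_{m\notin\text{block }j}|\pi^{[m]}|\,\delta_i^{m-jK}\Big).$$

For $\Gamma\ge1$ put $W_j=\Gamma^{q-j}\prod_{l\ge j}H_l^{\theta_l}$ and $U=\max_jA_j/W_j$. We have $\delta_i^{s-jK}\le W_j$. If $m$ lies in a block $l>j$, its term is at most
$$A_l\,\delta_i^{(l-j)K}\le UW_j/\Gamma.$$
If $m$ lies in a block $l<j$, its term is at most
$$A_l\,(\delta_i/H_l)^{K-1}\delta_i^{(l-j)K}\le U\Gamma^qW_jH_l/\delta_i\le\kappa\,\Gamma^qUW_j.$$
Hence $U\le C(1+U/\Gamma+\kappa\Gamma^qU)$. Choosing first $\Gamma$ large and then $\kappa$ small, we get $U\le C$. Since $|\pi^{[K]}|\le A_1$, the first estimate follows.

Now let $q=1$ and $d\ge2$. Then $H_1=\delta_d$, $\theta_1=s-K$, and $r<2K$. For $i<d$, the $k$-jet of $\pi^{[K]}$ at $w_i$ is bounded by $\delta_i^{s-K}+C\delta_i$.

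The univariate polynomial $t\mapsto H_1^{-K}\pi(tH_1w_d)$ is $t^K$ times a polynomial of degree at most $k$. Its $k$-jet at $1$ is bounded by $CH_1^{s-K}$. Therefore $|\pi^{[K]}(w_d)|\le CH_1^{s-K}$.

In the basis $w_1,\dots,w_d$, a homogeneous polynomial of degree $K$ with vanishing $k$-jets at $w_1,\dots,w_{d-1}$ depends only on the last coordinate. It is zero if it also vanishes at $w_d$. Compactness gives the second estimate. $\square$

**Lemma 3.3** *There is a constant $a_0\ge1$ with the following property. Let $a\ge a_0$, $\|f\|_*<\infty$, $B(z,2h_1)\subset Q$, and $|f(z)|\le\|f\|_*\zeta_Nh_N$. If the run from $z$ reaches step $n\ge N$, then*
$$|z_{n-1}-z|\le h_N,\qquad|f(z_{n-1})|\le\|f\|_*\zeta_nh_n.\tag{3.4}$$
*If it is abandoned at this step, then $\mu(z_{n-1})\le3\|f\|_*\zeta_n/\gamma$.*

*Proof:* For large $a_0$, all ratios $h_{i+1}/h_i$ are at most $\gamma$ and, if $q\ge1$, at most $\kappa$. Then $|z_{n-1}-z_{i-1}|\le2\gamma h_i$ for $i\le n$. This gives the first part of (3.4) and keeps all knots and all balls $B_n$ in $Q$. It also gives $x_{n-i}-x_n=h_{n-i}w_i$ with $|w_i-\omega_{n-i}|\le3\gamma$.

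Let $T$ be the Taylor polynomial of $f$ at $x_n$ of degree $r$. With $M=C\|f\|_*\log(1/h_n)$ we have $\Phi_n(\pi_n)\le\Phi_n(T)\le M^2$. If $q=0$, then $k=r$ and $\pi_n=T$. Otherwise Lemma 3.2 applies, with $\delta_i=h_{n-i}$, to each component of $(\pi_n-T)(x_n+\cdot)/(2M)$.

Hence $|\pi_n-f|$ is bounded on $B_n$ by $CM$ times the sum of
$$h_n^s,\qquad h_n^{K+1},\qquad\prod_{j=0}^qh_{n+1-N_j}^{\theta_j},\qquad h_n^Kh_{n+1-d},$$
where the last term is present only if $q=1$ and $d\ge2$.

Each term has the form $\prod_{i\ge1}h_{n+1-i}^{\beta_i}$ with $\beta_i\ge0$ and $\sum_i\beta_i\rho^{-i}\ge1$. This follows from (2.1) and (2.2); for the last term use $\theta_1<K<\rho$. Since $\lambda^{-i}\ge\lambda\rho^{-i}$, each term is at most $h_{n+1}\exp(-a(\lambda-1)\lambda^{n+1})$. For large $a_0$ we conclude that
$$\sup_{B_n}|\pi_n-f|\le\|f\|_*\zeta_{n+1}h_{n+1}.\tag{3.5}$$

For $n>N$, the second part of (3.4) follows from (3.5) at the preceding step. For $n=N$ it is assumed.

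Finally, $Ch_n^\vartheta\le\zeta_n$ for large $a_0$. So (3.4), (3.5), and Taylor's formula give
$$\sup_{x\in B_n}|\pi_n(x)-Df(z_{n-1})(x-z_{n-1})|\le3\|f\|_*\zeta_nh_n .$$
The last assertion follows from (3.1). $\square$

**Theorem 3.1** *Assume (H1), (H2), and (2.3). For a suitable $\ell_0$, the hybrid method terminates for every $f\in F$. There is an integrable function $Y$, independent of $\varepsilon$, such that $\nu(f)\le n_\varepsilon+Y(f)$ almost surely for all $\varepsilon\in\,]0,1/2[$.*

*Proof:* Disregard the stopping rule. Whenever a cube is selected, the list covers $Q$, so one of its cubes contains a zero. The selected cube therefore satisfies
$$|f(z)|\le C\,\|Df\|_\infty\,2^{-\ell}.\tag{3.6}$$
We choose $\ell_0$ so large that, for $\|f\|_*<\infty$, Lemma 3.3 applies to every run that is started.

If infinitely many cubes are selected, their levels tend to infinity, and (3.6) yields arbitrarily small residuals. Otherwise some run is infinite. For any $f\in F$, Taylor's formula gives $\Phi_n(\pi_n)^{1/2}\le\Phi_n(T)^{1/2}=O(h_n^{r-s})$. Since $\pi_n$ vanishes within $2h_n$ of $x_n$,
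$$|f(x_n)|=|\pi_n(x_n)|=O(h_n^{1+r-s})\to0.$$
This proves termination.

Call a selected cube *unsuccessful* if no run is started from it or if its run is abandoned. It costs $2^d+n$ knots, where $n$ is the length of the run, or $n=0$ if there is none. Let $X$ be the total cost of all unsuccessful cubes. We show that $EX<\infty$.

Fix a cube of level $\ell\ge\ell_0$. For $a=a(\ell)$, the numbers $h_1,h_N,\zeta_N$ are fixed positive powers of $2^{-\ell}$. If the cube is selected but no run is started, then its center is within $2h_1$ of $\partial Q$. Then (3.6) gives $b_0\le C\|f\|_*(2^{-\ell}+h_1)$, which has probability at most $C2^{-(d+1)\ell}$.

If its run is abandoned, Lemma 3.3 gives
$$\mu(z)\le C\|f\|_*(\zeta_N+h_N^\vartheta)\le C\|f\|_*2^{-\beta\ell}$$
with a constant $\beta\in\,]0,1]$. By (3.6) and (3.2), this has probability at most $C2^{-(d+\beta/2)\ell}$. By Lemma 3.3 and (3.3), abandonment at a given step $n$ also has probability at most $C\zeta_n^{\vartheta/2}\le C\exp(-c\lambda^n)$.

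We use the first bound for runs of length at most $\ell$ and the second for longer runs. Summing over the cubes gives
$$EX\le C+C\sum_{\ell\ge\ell_0}2^{d\ell}\Big(\ell\,2^{-(d+\beta/2)\ell}+\sum_{n>\ell}n\exp(-c\lambda^n)\Big)<\infty.$$

Thus, almost surely, an infinite run starts after at most $1+X$ knots. By (3.4), its knots satisfy $|f(x_n)|\le C\|f\|_*\exp(-\rho^n)$ for $n\ge N$. The stopping rule is met after at most $n_\varepsilon+C\|f\|_*$ of them. Take $Y=1+X+C\|f\|_*$. $\square$

*Proof of Theorem A:* Apply the hybrid method with tolerance $t^2$, where $0<t\le\varepsilon$, and let $x$ be its output. Let $A$ be the event that $B(x,t)\not\subset Q$ or
$$t\,\mu(x)\le t^2+C\|f\|_*t^{1+\vartheta},$$
where the last term bounds the remainder in Taylor's formula of first order. Lemma 3.1 and $\|f\|_*\ge b_0$ give $P(A)\le Ct^{\vartheta^2/2}$.

Outside $A$ there is a zero in $B(x,t)$ by (3.1). Hence $E\,\Delta^{\rm ro}\le t+\sqrt d\,P(A)$. The right side is at most $\varepsilon$ for $t=\varepsilon^C$ with a sufficiently large constant $C$, and $n_{t^2}-n_\varepsilon$ is then constant.

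For $d=1$, evaluate also at $x\pm t$ if these points lie in $Q$. Return $x$ if the two signs differ, which is the case outside $A$. In all other cases apply bisection to $[0,1]$. This guarantees root error at most $\varepsilon$ and adds at most $2+C\varepsilon\log(1/\varepsilon)$ to $E\,\nu$. $\square$

## 4. Proof of the lower bounds

The proof takes place in the range of $f$. There the target is the known point $0$, and each new function value is a Gaussian vector which a method cannot aim precisely. We begin with two deterministic lemmas. The first is a Whitney type construction.

**Lemma 4.1** *Let $g\in C^s(Q)$ vanish near $\partial Q$, and let $x_1,\dots,x_n\in Q$. There is $\tilde g\in\mathcal H$ with the same $r$-jets as $g$ at these points and $\|\tilde g\|_{\mathcal H}\le C^n\|g\|_s$.*

*Proof:* Put $g_0=g$. Suppose that the $r$-jets of $g_{i-1}$ vanish on $\partial Q\cup\{x_1,\dots,x_{i-1}\}$, and let $\delta$ be the distance from $x_i$ to this set. If $\delta=0$, put $\varphi_i=0$. Otherwise let $\varphi_i$ be the product of $\psi((\cdot-x_i)/\delta)$ and the Taylor polynomial of $g_{i-1}$ at $x_i$ of degree $r$.

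We have $|\partial^\alpha g_{i-1}(x_i)|\le C\delta^{s-|\alpha|}\|g_{i-1}\|_s$, so (H2) gives $\|\varphi_i\|_{\mathcal H}\le C\|g_{i-1}\|_s$. The $r$-jets of $g_i=g_{i-1}-\varphi_i$ vanish on the enlarged set, and $\|g_i\|_s\le C\|g_{i-1}\|_s$ by (H1). Take $\tilde g=\sum_i\varphi_i$. $\square$

For a list $S=(\Lambda_1,\dots,\Lambda_m)$ of continuous linear functionals on a normed space $X$, let $X_S$ be their common kernel, and put
$$[S]_X=\sup\{|\det(\Lambda_i(g_j))_{i,j\le m}|:\ \|g_1\|,\dots,\|g_m\|\le1\}.$$
For the empty list this number is $1$.

**Lemma 4.2** *With constants depending only on the lengths of the lists,*
$$[S]_X\,[T]_{X_S}\le[S,T]_X\le C\,[S]_X\,[T]_{X_S}.\tag{4.1}$$
*If $T$ is not empty and $\Lambda_0$ is any further functional, then*
$$[T]_X\le C\max_{\Lambda\in T}\|\Lambda\|\cdot\max_{\Lambda\in T}\,[T\setminus\Lambda]_{\ker\Lambda_0}.\tag{4.2}$$

*Proof:* The left inequality in (4.1) follows from block triangular matrices.

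For the others, use Gaussian elimination. Given a functional $\Lambda$, choose as pivot a vector $g_j$ with maximal $|\Lambda(g_j)|$. Subtract multiples of it from the remaining vectors so that $\Lambda$ vanishes on them. This preserves the determinant and at most doubles the norms.

Doing this successively for the members of $S$, each time setting the pivot aside, produces a block triangular matrix and proves (4.1). Doing it once for $\Lambda_0$ and expanding along the pivot column proves (4.2). $\square$

Fix an infinite sequence of adaptively chosen knots, and put $y_n=f(x_n)$. For now we assume that the first $N$ knots lie on $\partial Q$.

We recall the conditional distributions under adaptive information, see Traub, Wasilkowski, and Woźniakowski (1988, Chapter 6). Let $\mathcal H_n$ consist of the $g\in\mathcal H$ whose $k$-jets vanish at $x_1,\dots,x_n$. Given the first $n$ evaluations, the components of $f$ are independent and Gaussian with Cameron–Martin space $\mathcal H_n$. The conditional mean $m_n$ reproduces the data, and $m_{n+1}-m_n$ is conditionally a standard Gaussian vector in $(\mathcal H_n\ominus\mathcal H_{n+1})^d$.

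In particular, $E\|m_n-p\|_{\mathcal H^d}^2\le Cn$, and $y_{n+1}$ is conditionally Gaussian with covariance $\tau_n^2$ times the identity, where
$$\tau_n=\sup\{g(x_{n+1}):\ g\in\mathcal H_n,\ \|g\|_{\mathcal H}\le1\}.$$

Put $b=\min\{1,b_0/2\}$. Let $\mathcal C$ be the space of all $g\in C^s(\mathbb R^d)$ that vanish outside $B(0,b)$. For $0\le j\le r+1$, let $I_{n,j}$ consist of the $g\in\mathcal C$ that vanish at $y_1,\dots,y_n$ and whose derivatives of order less than $j$ vanish at $0$. With suprema over the unit ball of $I_{n,j}$, define
$$\sigma_{n,j}(y)=\sup_g|g(y)|,\qquad\eta_{n,j}=\sup_g\max_{|\alpha|=j}|\partial^\alpha g(0)|\quad(j\le r).$$
Note that $\eta_{n,j}\le1$. The unit ball of $\mathcal C$ is compact in $C^r$, so the suprema are attained, and maximizers can be selected measurably.

Finally, select measurably a linear form $\ell_n$ of norm one which vanishes at all $y_i$ with $n-d+2\le i\le n$. There are at most $d-1$ such points.

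**Lemma 4.3** *Let $0<\delta\le1$ and $\delta_n=\delta\,2^{-n-1}$. With probability at least $1-C\delta$, the following three statements hold for all $n\ge0$. First,*
$$|y_{n+1}|\ge|\ell_n(y_{n+1})|\ge\delta_n\tau_n.\tag{4.3}$$
*Second, for every $G$ in the unit ball of $\mathcal C$ whose $k$-jets vanish at $y_1,\dots,y_n$,*
$$\tau_n\ge\delta_n^C\,|G(y_{n+1})|.\tag{4.4}$$
*Third, for $1\le j\le r$ and a suitable constant $c_2>0$,*
$$|y_{n+1}|^{\min\{1,s-j\}}\le c_2\eta_{n,j}\quad\Longrightarrow\quad\sigma_{n,j}(y_{n+1})\ge\eta_{n,j}(\delta_n\tau_n)^j.\tag{4.5}$$

*Proof:* It suffices to show that each statement fails at step $n$ with probability at most $C\delta_n$. For (4.3) this follows from the bound on the Gaussian density.

By Markov's inequality, $\|m_{n+1}-p\|_{\mathcal H^d}\le1/\delta_n$ except with probability $C\delta_n$. In that case (H1) and the chain rule give $\|G\circ m_{n+1}\|_s\le C\delta_n^{-r-1}$. The function $G\circ m_{n+1}$ vanishes near $\partial Q$, has vanishing $k$-jets at $x_1,\dots,x_n$, and takes the value $G(y_{n+1})$ at $x_{n+1}$. Lemma 4.1 now gives (4.4).

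For (4.5) we may assume that $\eta_{n,j}\tau_n>0$. Let $G$ attain $\eta_{n,j}$. Some unit vector $e$ satisfies $|\partial_e^jG(0)|\ge c\eta_{n,j}$. If $c_2$ is small, then $|\partial_e^jG|\ge c\eta_{n,j}/2$ on the whole ball described in (4.5).

We use the sublevel set estimate, see Carbery, Christ, and Wright (1999, Section 2). It states that if $|\varphi^{(j)}|\ge A>0$ on an interval, then $|\varphi|\le At^j$ on a subset of length at most $C_jt$. Apply it on each line parallel to $e$. Given the past and the component of $y_{n+1}$ orthogonal to $e$, the remaining component has density at most $1/\tau_n$. So (4.5) fails with probability at most $C\delta_n$. $\square$

From now on we work on the event of Lemma 4.3. At step $n$ we write $A\gtrsim B$, or $B\lesssim A$, for $A\ge\delta_n^CB$. Such an inequality from an earlier step remains valid at step $n$. No constant depends on $n$, $\delta$, the knots, or the parameter $a$ below.

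Call a sequence $v_0,v_1,\dots$ *admissible* if it has three properties.

1. $v_n\ge c$ for $n<N$.
2. $|y_{n+1}|\gtrsim v_n$ for all $n$.
3. For every $n\ge N$ and $a\ge1$, with $u_i=\exp(-a\rho^i)$,
$$v_i\ge u_i\ \text{ for all }i<n\quad\Longrightarrow\quad v_n\ge\delta_n^{Cn}u_n.\tag{4.6}$$

We construct an admissible sequence in two cases.

**Lemma 4.4** *If $k\ge1$ or $d=1$, then*
$$v_n=\min\big\{|y_{n+1}|,\ \max\{\tau_n,|y_{n+1}|^\rho\}\big\}$$
*is admissible.*

*Proof:* Only (4.6) needs a proof, so assume its premise. In the present case $N_j=1+jd$.

Call a polynomial *small* if its degree is at most $d$ and the moduli of its coefficients sum to at most $1$. For $y\ne0$, the polynomial
$$\chi_y=c\min\{1,|y|\}\,(1-\langle\cdot,y\rangle/|y|^2)$$
is small for a suitable $c$, and it vanishes at $y$.

*Claim.* Let $q\ge1$ and $0\le m<i\le\min\{m+d,n\}$. There is a small polynomial $g_i$ of degree at most $i-m$ which vanishes at $y_{m+1},\dots,y_i$ and satisfies $g_i(0)\gtrsim u_{i-1}$.

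For $i=m+1$ take $\chi_{y_i}$. A step from $i$ to $i+1$ is needed only if $d\ge2$, and then $\rho>2$ by (2.2). Put $y=y_{i+1}$.

If $|y|\ge\min\{g_i(0),u_{i-1}\}$, take $g_{i+1}=g_i\chi_y$. Then $g_{i+1}(0)\gtrsim u_{i-1}^2\ge u_i$.

Otherwise $|g_i(y)|\le2g_i(0)$ and $|y|^\rho<u_i$. The second inequality forces $\tau_i\ge u_i$, so $|\ell_i(y)|\gtrsim u_i$ by (4.3). Take
$$g_{i+1}=\pm c\,\frac{\ell_i(y)\,g_i-g_i(y)\,\ell_i}{\max\{|\ell_i(y)|,\,g_i(0)\}}.$$
This polynomial is small. It has the required zeros because $i-m\le d-1$. With the proper sign, its value at $0$ is $c\min\{|\ell_i(y)|,g_i(0)\}\gtrsim u_i$. The claim is proved.

Put $H=\min\{b,u_{n-N}\}$. The points $y_1,\dots,y_{n-qd}$ have modulus at least $H$. For $0\le j<q$, the claim gives a small polynomial $g^{(j)}$ that vanishes at $y_{n-jd-d+1},\dots,y_{n-jd}$. After scaling it down if necessary, we have $u_{n-N_j}\lesssim g^{(j)}(0)\le H$. Define
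$$G=H^s\,\psi(\cdot/H)\prod_{j<q}\big(g^{(j)}/H\big)^K.$$
Its $k$-jets vanish at $y_1,\dots,y_n$. The polynomials $g^{(j)}(H\,\cdot)/H$ have bounded coefficients, so $\|G\|_s\le C$.

Let $t$ be the minimum of $H$ and the numbers $g^{(j)}(0)$. Then $t\gtrsim u_{n-1}$. For $|y|\le t/2$, (2.1) gives
$$G(y)\gtrsim\prod_{j=0}^qu_{n-N_j}^{\theta_j}=u_n.$$
If $|y_{n+1}|\le t/2$, then (4.3) and (4.4) yield $|y_{n+1}|\gtrsim\tau_n\gtrsim u_n$. Otherwise $|y_{n+1}|\gtrsim u_{n-1}=u_n^{1/\rho}$. In both cases $v_n\gtrsim u_n$. $\square$

It remains to treat $k=0$ and $d\ge2$, where $q=r$. Here we put $v_n=\sigma_{n,0}(0)$. By (4.3) and (4.4),
$$|y_{n+1}|\gtrsim\tau_n\gtrsim\sigma_{n,0}(y_{n+1})\ge v_n-C|y_{n+1}|,\qquad\text{hence}\quad|y_{n+1}|\gtrsim v_n.\tag{4.7}$$
The effect of one evaluation on the derivatives at $0$ is measured by
$$R_{i,j}=\sigma_{i,j}(y_{i+1})/\sigma_{i,0}(y_{i+1}).$$
If the denominator vanishes, then $I_{i+1,j}=I_{i,j}$ for all $j$, and we put $R_{i,j}=1$.

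**Lemma 4.5** *Let $k=0$, $d\ge2$, and $v_l\ge u_l$ for all $l\le i$. Then*
$$R_{i,r+1}\gtrsim u_i^{s-1}\qquad\text{and}\qquad R_{i,j}\gtrsim\eta_{i,j}\,u_i^{j-1}\quad(1\le j\le r).$$

*Proof:* Write $y=y_{i+1}$, $h=|y|$, and $R_j=R_{i,j}$. We may assume that $\sigma_{i,0}(y)>0$. Then $i\ge N$, and $u_i\lesssim h\le1$ by (4.7). Multiplication by $\langle\cdot,y/h\rangle$ maps $I_{i,j}$ boundedly into $I_{i,j+1}$, so
$$R_{j+1}\ge c\,h\,R_j,\qquad R_0=1.\tag{4.8}$$

Let $g$ attain $\sigma_{i,0}(y)$. By (4.7), $|g|\lesssim h$ on $B(y,h)$. Therefore $g(y+h\,\cdot)/h$ has $C^s$ norm $\lesssim1$ on the unit ball. It follows that $h^{s-1}g\,\psi((\cdot-y)/h)$ belongs to $I_{i,r+1}$ and has norm $\lesssim1$. Thus
$$R_r\ge R_{r+1}\gtrsim h^{s-1},\tag{4.9}$$
which proves the first assertion.

If the premise of (4.5) fails, then (4.8) for $j<r$ and (4.9) for $j=r$ give $R_j\gtrsim\eta_{i,j}h^{j-1}$, and we are done. If it holds, (4.5) and (4.7) give $R_j\gtrsim\eta_{i,j}\tau_i^{j-1}$. This settles $j=1$. For $j\ge2$ we also have $R_j\gtrsim R_2u_i^{j-2}$ by (4.8). So it suffices to prove, for $r\ge2$, that
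$$\tau_i+R_2\gtrsim u_i.\tag{4.10}$$

Since $r\ge2$, (2.1) gives $\rho^d(\rho-1)\ge1$. If $\rho\le3/2$ this implies $\rho^d\ge2$, and if $\rho>3/2$ the same follows from $d\ge2$. Put $m=i-d+1$ and $t=\min\{u_{m-1},|y_m|\}$. By (4.7),
$$t^2\gtrsim u_{i-d}^2\ge u_i.$$
If $h\ge ct$, then $R_2\gtrsim h^2\gtrsim u_i$ by (4.8). We may therefore assume that $h<ct$ with a sufficiently small $c$.

Choose $g_0$ in the unit ball of $I_{m-1,0}$ with $g_0(0)=t$, and put
$$g_1=t\,g_0\,(1-\langle\cdot,y_m\rangle/|y_m|^2).$$
Then $g_1\in I_{m,0}$, $\|g_1\|_s\le C$, $g_1(0)=t^2$, and $g_1(y)\ge t^2/2$.

Let $w=\min\{u_i,t^2\}$, and choose $g_2$ in the unit ball of $I_{i,0}$ with $g_2(0)=w$. The function $wt^{-2}g_1-g_2$ lies in $I_{m,1}$ and has norm at most $C$. Evaluating it at $y$, we obtain
$$u_i\lesssim w/2\le C\sigma_{m,1}(y)+\sigma_{i,0}(y).\tag{4.11}$$

The form $\ell_i$ vanishes at $0,y_{m+1},\dots,y_i$, so multiplication by $\ell_i$ maps $I_{m,1}$ boundedly into $I_{i,2}$. Since $|\ell_i(y)|\gtrsim\tau_i\gtrsim\sigma_{i,0}(y)$, this gives $R_2\gtrsim\sigma_{m,1}(y)$. Now (4.10) follows from (4.11). $\square$

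**Lemma 4.6** *If $k=0$ and $d\ge2$, then $v_n=\sigma_{n,0}(0)$ is admissible.*

*Proof:* We have $v_n=v_0>0$ for $n\le N$, and (4.7) is the second property. Assume the premise of (4.6).

Let $S_j$ be the list of partial derivatives at $0$ of order less than $j$, and put $D_{i,j}=[S_j]_{I_{i,0}}$. Let $W_{i,j}(t)$ be the maximum of $[T]_{I_{i,j}}$ over the lists $T$ of $t$ partial derivatives at $0$ of order exactly $j$.

Apply (4.1) to $S_j$ and evaluation at $y_{i+1}$, in both orders. Apply (4.2) in $I_{i,j}$, with this evaluation as $\Lambda_0$. We get
$$D_{i+1,j}\ge c\,R_{i,j}D_{i,j},\qquad\eta_{i,j}W_{i+1,j}(t)\ge c\,W_{i,j}(t+1),\tag{4.12}$$
the second inequality for $1\le j\le r$ and $0\le t<N_j-N_{j-1}$.

For such $j$ and $t$, and for $l=N_{j-1}+t$, put
$$V_i(l)=D_{i,j}W_{i,j}(t),\qquad e_l=j.$$
For $l\ge N$ put $V_i(l)=D_{i,r+1}$ and $e_l=s$.

For $l<N$ we have $V_i(l+1)\le CD_{i,j}W_{i,j}(t+1)$. This holds by definition if $l+1<N_j$, and by (4.1) if $l+1=N_j$. Hence (4.12) and Lemma 4.5 give
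$$V_{i+1}(l)\gtrsim u_i^{e_l-1}\,V_i(l+1),\qquad l\ge1,\quad0\le i<n.$$
Since $V_n(1)=v_n$ and $V_0(l)\ge c$ for all $l$, iteration yields
$$v_n\ge\delta_n^{Cn}\prod_{l=1}^nu_{n-l}^{e_l-1}.$$

Finally, $e_l=\sum_{j:N_j\le l}\theta_j\ge1$. By (2.1),
$$\sum_{l\ge1}(e_l-1)\rho^{-l}=\frac\rho{\rho-1}-\frac1{\rho-1}=1.$$
The product is therefore at least $u_n$. $\square$

We can now bound the speed of any method on almost every function.

**Theorem 4.1** *Assume (H1) and (H2). For every infinite sequence of knots chosen adaptively from $k$-jets, and every $t>0$,*
$$P\big(|f(x_n)|\le\exp(-t\rho^n)\text{ for some }n\ge1\big)\le C\exp(-ct).$$
*The constants do not depend on the sequence.*

*Proof:* Inserting $N$ boundary knots at the beginning only changes $c$. On the event of Lemma 4.3, take the admissible sequence from Lemma 4.4 or 4.6. Put
$$a_n=\max\Big\{1,\ \max_{i\le n}\rho^{-i}\log(1/v_i)\Big\}.$$
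Then $a_{N-1}\le C$, and (4.6) with $a=a_{n-1}$ gives
$$a_n\le a_{n-1}+Cn\rho^{-n}\log(1/\delta_n),\qquad n\ge N.$$
Summation shows that $a_n\le C\log(2/\delta)$ for all $n$. Hence, with probability at least $1-C\delta$,
$$\log(1/|y_{n+1}|)\le C\rho^n\log(2/\delta)\qquad\text{for all }n.$$
For large $t$ choose $\delta=2\exp(-ct)$ with a small $c$. Bounded $t$ are covered by increasing $C$. $\square$

*Proof of Theorem B:* We may assume that $E\,\nu<\infty$ and $n_\varepsilon>0$. Let $x$ be the output of the method. For either error criterion,
$$P(|f(x)|>\varepsilon^{1/2})\le C\varepsilon^{1/4}.$$
In the residual sense this is Markov's inequality. In the root sense, use $|f(x)|\le C\|f\|_*\Delta^{\rm ro}$ and apply Markov's inequality to the events $\Delta^{\rm ro}>\varepsilon^{3/4}$ and $C\|f\|_*>\varepsilon^{-1/4}$.

Extend the knots of the method by repeating its output forever. If $\nu\le n$, then $x_{n+1}=x$. Since $\varepsilon^{1/2}=\exp(-\rho^{n_\varepsilon}/2)$, Theorem 4.1 gives
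$$P(\nu\le n)\le C\varepsilon^{1/4}+C\exp(-c\rho^{n_\varepsilon-n}).$$
Consequently,
$$E\,\nu\ge\sum_{0\le n<n_\varepsilon}P(\nu>n)\ge n_\varepsilon-C(n_\varepsilon+1)\varepsilon^{1/4}-C\sum_{j\ge0}\exp(-c\rho^j)\ge n_\varepsilon-C_B.\qquad\square$$
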